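# On the Samples a Prediction-Gain Curriculum Turns Down

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction-gain scheduler compares candidate samples from several tasks and trains on the one that lowers the target loss most. We ask whether it matters what is done with the others. We work in the multitask linear regression model of Xu and Tewari, where the known guarantee after $N$ steps is an excess risk of $O(\log N/N)$. If rejected samples are discarded, we show that the risk is $\Theta(N^{-2})$ for every problem. If they remain candidates, and the target lies outside the convex hull of the sources, the outcome is governed by a number $\alpha$ given by a convex program. For $\alpha>1$ the scheduler is almost surely inconsistent. For $\alpha<1$ it converges to the target with positive probability, and its risk then decays with exponent exactly $\min\{1,2-2\alpha\}$. Finally, the scheduler that keeps its samples is consistent for all task parameters if and only if no source is less noisy than the target.

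## 1 Introduction

Curriculum learning tries to improve a learner by choosing which task it trains on at each step (Bengio et al., 2009). A common guide for this choice is the **prediction gain**, the drop in loss caused by one training step (Graves et al., 2017). Xu and Tewari (2021) gave this practice a theoretical basis. In multitask linear regression, they bounded the risk of stochastic gradient descent (SGD) when it greedily follows exact gains on the target task. Their bound matches, up to a logarithm, the rate of an oracle that knows the best task.

The gain of a sample is known only after the sample is drawn, so at every step the scheduler holds samples that it has examined and turned down. What should it do with them? It can discard them, which wastes data, or retain them as candidates for later steps. Retention looks like a harmless economy. We show that the two choices have very different consequences. Discarding gives risk $\Theta(N^{-2})$, far below the oracle rate. Retention can give any polynomial rate slower than $1/N$, and it can make SGD converge to the wrong task. This happens even though the gains are exact and the target task is always available. We find the exact exponent for any number of tasks, the largest possible asymptotic bias, and the phase diagram for two tasks.

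## 2 Background

We review the guarantee we start from, other work on greedy selection, and the probabilistic ideas behind our proofs.

**Guarantees for task schedulers.** Let task $t$ have noise variance $\sigma_t^2$ and parameter at distance $\Delta_t$ from the target in $\mathbb R^d$. Let $t^*$ minimize $\Delta_t^2+d\sigma_t^2/N$. Theorem 6 of Xu and Tewari (2021) takes identity covariances, step sizes $1/i$ and exact gains, and bounds the excess risk of averaged SGD by a constant times
$$
\Delta_{t^*}^2+\frac{(d\sigma_{t^*}^2+C_5)\log N}{N},\tag{1}
$$
where $C_5$ bounds the squared norms of the parameters. For a fixed problem this is $O(\log N/N)$. Their proof treats each candidate as independent of the current iterate, which corresponds to discarding. Their simulation feeds SGD the next unused observation from a fixed dataset for the chosen task. They do not discuss what becomes of rejected candidates.

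Later work studies elimination schedulers (Cohen et al., 2024) and the statistical cost of not knowing the distances (Chakraborty and Maity, 2026). We know of no improvement on (1) for the prediction-gain scheduler, and of no analysis of retention.

**Greedy sample selection.** The exact-gain rule is the omniscient teacher of Liu et al. (2017). They show that, under a monotonicity condition, it is no slower than random teaching. They also obtain exponential convergence when examples can be synthesized or rescaled. In those results, the available examples do not depend on earlier choices. Other selection methods draw new candidates at each step (Mindermann et al., 2022; Das et al., 2024).

**Balancing and invasion.** A choice among fresh random options can keep a random sum much smaller than its usual size. This is the power of two choices (Azar et al., 1999), which also underlies vector balancing (Aru et al., 2016) and online thinning (Dwivedi et al., 2016). Our result on discarding applies this idea, with a moment argument in the style of Pemantle and Rosenthal (1999).

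Our main results concern retention, where poor candidates accumulate. The same effect drives invasion percolation (Wilkinson and Willemsen, 1983) and the priority queue of Barabási (2005); Gabrielli and Caldarelli (2007) connect the two. In those models priorities are fixed on arrival. Here every priority changes with the iterate, which itself depends on all earlier choices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The problem is fixed while $N$ grows. Positive constants $c,C$ may depend on the problem, the initial point and the buffer size, and may change from line to line.

## 3 Prediction Gain with Discarding

### 3.1 Formulations

There are $T\ge2$ tasks. Task $T$ is the **target** and the others are **sources**. A sample from task $t$ is
$$
y=x^\top\theta_t^*+\sigma_t\xi,\qquad w=(x,\xi)\sim\mathcal N(0,I_{d+1}),\qquad \sigma_t>0.
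$$
The square loss of task $t$ is $L_t(\theta)=\sigma_t^2+\|\theta-\theta_t^*\|^2$. Everything below is translation invariant, so we put $\theta_T^*=0$. The transfer distances are then $\Delta_t=\|\theta_t^*\|$, and the excess risk is $G_T(\theta)=\|\theta\|^2$.

**Learner.** SGD starts from a fixed $\theta_0$. If step $i$ uses sample $w$ of task $t$, then
$$
\theta_i=\theta_{i-1}+\frac1i\,g_t(\theta_{i-1},w),\qquad g_t(\theta,w)=x\,(y-x^\top\theta).\tag{2}
$$
The averaged iterate is $\bar\theta_N=N^{-1}\sum_{i=1}^N\theta_i$. This is the setting of (1).

**Task scheduler.** Each task has an independent i.i.d. stream $w_{t,1},w_{t,2},\dots$ and a buffer of fixed size $B\ge1$, initially holding the first $B$ samples. At each step, the scheduler uses the buffered sample with the largest prediction gain $L_T(\theta_{i-1})-L_T(\theta_i)$. Ties are broken by a fixed rule. The buffers are then refilled in one of two ways.

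- **Discarding.** Every buffer is emptied and receives the next $B$ samples of its stream.
- **Retention.** Only the sample just used is replaced, by the next sample of its stream.

For $B=1$ there is one candidate per task. Over $N$ steps, discarding examines $TBN$ samples, and retention examines at most $N+TB$.

As a baseline, a step on a fresh target sample gives
$$
\mathbb E\big\|\theta+g_T(\theta,w)/i\big\|^2=\Big(1-\frac2i+\frac{d+2}{i^2}\Big)\|\theta\|^2+\frac{d\sigma_T^2}{i^2}.
$$
So training on the target alone has risk $O(1/N)$. The same holds for a scheduler that ranks tasks by expected gain without looking at any sample.

### 3.2 Rate under discarding

**Theorem 1.** *Under discarding, for all $N\ge1$,*
$$
\frac{c}{N^2}\le \mathbb E\,G_T(\theta_N)\le\frac{C}{N^2},\qquad \mathbb E\,G_T(\bar\theta_N)\le\frac{C\log^2(eN)}{N^2}.
$$

One source suffices, however distant or noisy. This does not conflict with statistical lower bounds, because each selection depends on the target parameter and so passes information about it to the learner.

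**Proof highlights.** In the direction of the current error, a fresh target sample changes $i\theta_i$ by an amount with mean zero. The better of two independent candidates therefore gives a drift towards the origin. This drift is bounded away from zero, so $N\theta_N$ stays bounded in $L^2$. The proof is in Appendix A.

## 4 Prediction Gain with Retention

### 4.1 A lower bound for all schedulers

In this section we assume that the biases of the sources cannot cancel exactly.

**Assumption 1.** *The target parameter is not in the convex hull of $\theta_1^*,\dots,\theta_{T-1}^*$.*

For $T=2$ this says $\Delta_1>0$. It holds for almost all parameters when $T\le d+1$. We first show that, without discarding, no scheduler improves on the exponent of the baseline.

**Theorem 2.** *Suppose Assumption 1 holds. Almost surely, every sequence of choices from retained buffers satisfies*
$$
\limsup_{N\to\infty}\frac{\log G_T(\theta_N)}{\log N}\ge-1 .
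$$
*The choices may depend on the true parameters and on the entire streams.*

### 4.2 The exact exponent

The greedy scheduler can do much worse. Put $\ell_t=\sqrt{\sigma_t^2+\Delta_t^2}$ and define
$$
\Lambda=\min_{p}\Big\{\sum_{t<T}p_t\ell_t+\Big\|\sum_{t<T}p_t\theta_t^*\Big\|\Big\},\qquad \alpha=\frac{\sigma_T}{\Lambda},\tag{3}
$$
where $p$ ranges over probability vectors on the sources.

**Theorem 3.** *Suppose Assumption 1 holds. For every $B\ge1$, the prediction-gain scheduler with retention has the following properties.*

*(a) If $\alpha>1$, then $\liminf_N G_T(\theta_N)\ge c$ almost surely.*

*(b) If $1/2<\alpha\le1$, then $G_T(\theta_N)\ge N^{-(2-2\alpha)-o(1)}$ almost surely.*

*(c) If $\alpha<1$, the event $\mathcal E=\{\theta_N\to\theta_T^*\}$ has positive probability. Almost surely on $\mathcal E$,*
$$
G_T(\theta_N)\le N^{-\min\{1,\,2-2\alpha\}+o(1)}.
$$

*All three bounds also hold for $G_T(\bar\theta_N)$.*

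By part (b) and Theorem 2, the exponent in (c) is exact for $\theta_N$. By Fatou's lemma, parts (a) and (b) also bound the expected risk from below. Hence (1) fails under retention whenever $\alpha>1/2$.

For example, let every task have noise level $1$. Theorem 4 below shows that $\mathcal E$ then has probability one.

- With one source at distance $\Delta$, we have $\alpha=\sqrt{1+\Delta^2}-\Delta$. The exponent is $1$ for $\Delta\ge3/4$, equals $1/2$ at $\Delta=7/24$, and tends to $0$ as $\Delta\downarrow0$. A more similar source gives a worse exponent.
- Take two sources at distance $3/4$ whose midpoint is at distance $1/12$. Either one alone leaves the exponent at $1$. Together they give $\Lambda=4/3$ and risk $N^{-1/2+o(1)}$.

**Proof highlights.** If the iterate is $\theta$ and its direction is $v$, the scheduler essentially minimizes $\langle v,g_t\rangle$. This variable has an exponential upper tail with scale
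$$
\lambda_t(v,\theta)=\sqrt{L_t(\theta)}+\langle v,\theta_t^*-\theta\rangle>0.\tag{4}
$$
The worst of $n_t$ samples therefore have values near $\lambda_t\log n_t$. A task cannot advance through its stream without using some of them, so the scheduler ends up equalizing $\lambda_t\log n_t$ across tasks.

Near the target, $\lambda_T\approx\sigma_T$, so source $t$ is used about $N^{\sigma_T/\lambda_t}$ times. The most used sources determine $v$, and $v$ determines which sources have the smallest $\lambda_t$. This consistency requirement is the optimality condition of (3). It leads to about $N^\alpha$ source samples and a bias of about $N^{\alpha-1}$. The proof is in Appendices B and D.

## 5 Analysis of the Limit Points

We now ask where the iterates go when they miss the target. Assumption 1 is not needed for the next theorem. For $\theta\ne0$, write $\lambda_t(\theta)=\lambda_t(\theta/\|\theta\|,\theta)$. Let $\sigma_{\min}=\min_{t\in[T]}\sigma_t$.

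**Theorem 4.** *For every $B\ge1$, the prediction-gain scheduler with retention has the following properties.*

*(a) Almost surely,*
$$
\limsup_{N\to\infty}\|\theta_N-\theta_T^*\|\le\rho:=\frac{\sigma_T^2-\sigma_{\min}^2}{2\sigma_{\min}}.
$$

*(b) Let $s$ be a source with $\Delta_s>0$ and $\sigma_s<\lambda_t(\theta_s^*)$ for all $t\ne s$. Then $\theta_N\to\theta_s^*$ with positive probability.*

**Corollary 1.** *Fix the noise levels. Then $\rho$ is the smallest constant for which Theorem 4(a) holds for all task parameters. In particular, the scheduler converges to the target almost surely for all task parameters if and only if $\sigma_T\le\sigma_t$ for every $t$.*

When $\sigma_T\le\sigma_t$ for every $t$, the oracle behind (1) simply trains on the target. So retention is always consistent exactly when the sources can offer that oracle nothing.

For two tasks we can decide consistency at all but two values of the distance.

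**Corollary 2.** *Let $T=2$ and $\Delta=\Delta_1>0$. Put*
$$
\Delta_-=\frac{\sigma_2^2-\sigma_1^2}{2\sigma_2},\qquad\Delta_+=\frac{\sigma_2^2-\sigma_1^2}{2\sigma_1}.
$$
*Under retention, the iterates behave as follows.*

| Distance | Behavior of $\theta_N$ |
|---|---|
| $\Delta<\Delta_-$ | Converges to the source almost surely |
| $\Delta_-<\Delta<\Delta_+$ | Converges to each of the two tasks with positive probability |
| $\Delta>\Delta_+$ | Converges to the target almost surely |

The proofs are in Appendix E.

## 6 Discussion

The performance of a prediction-gain scheduler depends on how it treats rejected samples. With discarding, it filters the noise in its data and beats the oracle rate. With retention, it can only postpone bad samples, and it comes to prefer the task whose worst samples are mildest. A buffer of any fixed size gives the same exponents. Under retention, knowing the exact gain of each sample can thus be worse than knowing only its expectation.

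Several questions remain open. Our results are asymptotic for a fixed problem, and we have not quantified when the asymptotics set in. We do not decide convergence at $\alpha=1$ or $\Delta=\Delta_+$, nor find the exponent when Assumption 1 fails. We have also kept to the Gaussian model and step sizes of (1). Since the mechanism depends on tails, we expect other noise distributions to give other thresholds.

## A Proof of Theorem 1

We use the following inequality, valid for $u\ne0$:
$$
\|u+g\|\le\|u\|+\frac{\langle u,g\rangle}{\|u\|}+\frac{\|g\|^2}{2\|u\|}.\tag{5}
$$
Let $r_i=\|\theta_i\|$ and $Z_i=ir_i$. Let $\mathbb E_i$ denote expectation given all samples examined before step $i$. Write $g_t$ for the update direction of the first candidate of task $t$ at step $i$. Then $\mathbb E_ig_t=\theta_t^*-\theta_{i-1}$, and $\mathbb E_i\|g_t\|^p\le C(1+r_{i-1})^p$ for $1\le p\le8$.

**Moments.** The greedy choice gives $r_i\le\|\theta_{i-1}+g_T/i\|$. In the expansion of the eighth power, the term linear in $g_T$ has nonpositive mean. Therefore
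$$
\mathbb E_ir_i^8\le r_{i-1}^8+C(1+r_{i-1}^8)/i^2,
$$
and so $\sup_i\mathbb Er_i^8<\infty$. The increment $|Z_i-Z_{i-1}|$ is at most $r_{i-1}$ plus the largest norm of the $TB$ candidate directions. Hence these increments are also bounded in $L^8$.

**Drift.** Suppose $r=r_{i-1}>0$. Put $v=\theta_{i-1}/r$ and $S_t=\langle v,g_t\rangle$. For the target candidate $(x,\xi)$,
$$
S_T=-r\langle v,x\rangle^2+\sigma_T\langle v,x\rangle\xi .
$$
Condition further on $\xi$ and on the sign $\zeta$ of $\langle v,x\rangle$. The conditional mean of $S_T-S_1$ is $\sqrt{2/\pi}\,\sigma_T\zeta\xi-\langle v,\theta_1^*\rangle$. Jensen's inequality gives
$$
\mathbb E_i\min\{S_1,S_T\}=-r-\mathbb E_i(S_T-S_1)_+\le-r-\kappa,
$$
where $\kappa=\mathbb E\big(\sqrt{2/\pi}\,\sigma_T\xi-\Delta_1\big)_+>0$.

Now $Z_i\le\min_{t\in\{1,T\}}\|i\theta_{i-1}+g_t\|$ and $ir=Z_{i-1}+r$. By (5),
$$
\mathbb E_i(Z_i-Z_{i-1})\le-\kappa+\frac{C(1+r^2)}{ir}.
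$$
So there is a constant $K$ such that
$$
\mathbb E_i(Z_i-Z_{i-1})\le-\frac\kappa2+\frac{Cr_{i-1}}{i}\qquad\text{whenever }Z_{i-1}>K.\tag{6}
$$

**Upper bound.** For each $0\le k<N$, define
$$
Y_k=|Z_{k+1}-Z_k|+\sum_{i=k+2}^N\Big(Z_i-\mathbb E_iZ_i+\frac{Cr_{i-1}}i\Big),
$$
with $C$ as in (6). The martingale differences $Z_i-\mathbb E_iZ_i$ are bounded in $L^8$, and $\sum_{i=k+2}^N1/i\le2\sqrt{N-k}$. The inequalities of Burkholder and Minkowski give $\mathbb EY_k^8\le C(N-k)^4$.

Since $Z_0=0$, there is a last time up to $N$ at which $Z$ is at most $K$. Applying (6) after that time gives
$$
Z_N\le K+\frac\kappa2+\max_{k<N}\Big(Y_k-\frac\kappa2(N-k)\Big)_+ .
$$
For $b>0$ we have $(Y-b)_+^2\le Y^8/b^6$. Hence
$$
\mathbb EZ_N^2\le C+C\sum_{k<N}(N-k)^{-2}\le C.
$$
This is the upper bound for $\theta_N$. For the average, Minkowski's inequality gives $(\mathbb E\|\bar\theta_N\|^2)^{1/2}\le CN^{-1}\sum_{i\le N}1/i$.

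**Lower bound.** Consider any candidate of task $t$ at step $N$. Given the past and its covariate $x$, the first coordinate of $N\theta_{N-1}+g_t(\theta_{N-1},w)$ is Gaussian with standard deviation $\sigma_t|x^{(1)}|$. A union bound gives
$$
\mathbb P(Z_N\le b)\le B\sum_t\mathbb E\min\Big\{1,\frac{b}{\sigma_t|x^{(1)}|}\Big\}.
$$
This is at most $1/2$ for some $b>0$ independent of $N$. Thus $\mathbb EZ_N^2\ge b^2/2$. ∎

## B Lemmas for Retention

Fix $\epsilon\in(0,1/100)$. From here on, $c$ and $C$ are deterministic and do not depend on $\epsilon$. The threshold for "large $N$" may depend on $\epsilon$ and on the streams.

Let $n_t(i)$ count the uses of task $t$ in the first $i$ steps. Put
$$
m(i)=\sum_{t<T}n_t(i),\qquad \mu_i=\sum_{t<T}n_t(i)\theta_t^*,\qquad z_i=i\theta_i,\qquad D=\max_t\Delta_t,
$$
and let $v_i=\theta_i/\|\theta_i\|$ when $\theta_i\ne0$.

By time $i$, task $t$ has used all but $B$ of its first $n_t(i)+B$ samples. The samples that enter its buffer during steps $i+1,\dots,i'$ have indices in the integer interval
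$$
J_t(i,i')=\big(n_t(i)+B,\ n_t(i')+B\big].
$$
The set of samples it uses during these steps differs from this set by at most $2B$ elements.

### B.1 Regularity of the streams

Property (R3) below is a version, uniform over windows, of the classical fact that a rescaled Gaussian sample fills a ball (see Fisher, 1969).

**Lemma 1.** *Almost surely, for all large $N$, the following hold for every stream $w_j=(x_j,\xi_j)$ and every integer interval $J\subset[3N]$, where $k=|J|$.*

- *(R1) $\|w_j\|^2\le2\log j+\epsilon\log N$ for all $j\le3N$.*
- *(R2) $\big\|\sum_{j\in J}(x_jx_j^\top-I_d)\big\|+\big\|\sum_{j\in J}x_j\xi_j\big\|\le\sqrt k\log^2N$.*
- *(R3) If $k\ge N^{1/4}$, then for every unit vector $q\in\mathbb R^{d+1}$, more than $2B$ indices $j\in J$ satisfy $\|w_j-\sqrt{2\log k}\,q\|\le\epsilon\sqrt{\log N}$.*
- *(R4) If $k\ge N^{1/4}$, some subinterval $J'\subset J$ satisfies $\big\|\sum_{j\in J'}x_j\xi_j\big\|\ge\sqrt k/\log N$.*

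*Proof.* The probabilities $\mathbb P(\|w_j\|^2>(2+\epsilon/2)\log j)$ are summable. So $\|w_j\|^2-(2+\epsilon/2)\log j$ is almost surely bounded above, which gives (R1).

For the other properties, it suffices to show that each fails for a given $J$ with probability at most $Ce^{-c\log^2N}$ when $N$ is large. There are $O(N^2)$ intervals, so the Borel–Cantelli lemma then applies.

For (R2), apply Bernstein's inequality to each entry. Each entry is a sum of $k$ independent, centered, subexponential variables.

For (R3), take a finite $\epsilon/4$-net of the unit sphere. For a net point $q'$, the unit ball centered at $(1-\epsilon/4)\sqrt{2\log k}\,q'$ has Gaussian measure
$$
k^{-(1-\epsilon/4)^2+o(1)}\ge k^{-1+\epsilon/4}.
$$
Split $J$ into $2B+1$ nearly equal parts. Each part misses this ball with probability at most $\exp(-ck^{\epsilon/4})$, and we take a union bound over parts and net points. If $\|q-q'\|\le\epsilon/4$, every point of the ball is within $1+(\epsilon/2)\sqrt{2\log k}\le\epsilon\sqrt{\log N}$ of $\sqrt{2\log k}\,q$.

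For (R4), take $\lfloor\log^2N\rfloor$ disjoint subintervals of length $\lfloor k/\log^2N\rfloor$. By the central limit theorem, each satisfies the bound with probability at least $c$. These events are independent. ∎

### B.2 The iterate follows the counts

If step $i$ uses sample $(x,\xi)$ of task $t$, then (2) gives
$$
z_i-z_{i-1}=\theta_t^*+\sigma_tx\xi+(xx^\top-I_d)(\theta_t^*-\theta_{i-1}).\tag{7}
$$

**Lemma 2.** *On the event of Lemma 1, every sequence of choices satisfies, for large $N$,*
$$
\|z_N-\mu_N\|\le\sqrt N\log^4N.
$$
*In particular, $\|\theta_N\|\le D+1$ for large $N$.*

*Proof.* Let $R_N=\max_{0\le i\le N}\|\theta_i\|$. Let $M_i$ be the sum of $xx^\top-I_d$ over the samples used in the first $i$ steps. For $1\le i\le N$, properties (R1) and (R2) give
$$
\|M_i\|\le C\sqrt i\log^2N,\qquad\|\theta_i-\theta_{i-1}\|\le\frac{C(1+R_{N-1})\log N}{i}.
$$
Sum (7) over $i\le N$. The terms not involving $\theta_{i-1}$ add up to $\mu_N+O(\sqrt N\log^2N)$. For the remaining terms, summation by parts gives
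$$
\sum_{i=1}^N(M_i-M_{i-1})\theta_{i-1}=M_N\theta_{N-1}-\sum_{i=1}^{N-1}M_i(\theta_i-\theta_{i-1}).
$$
Therefore
$$
\|z_N-\mu_N\|\le C(1+R_{N-1})\sqrt N\log^3N.
$$
For large $N$ this implies $\|\theta_N\|\le D+(1+R_{N-1})/2$, and so $R_N\le\max\{R_{N-1},2D+1\}$. Thus $R_N$ is bounded, and the lemma follows. ∎

Under Assumption 1, there are a unit vector $a$ and a number $c_0>0$ with $\langle a,\theta_t^*\rangle\ge c_0$ for every source. Hence, for large $N$,
$$
c_0m(N)\le\|\mu_N\|\le Dm(N),\qquad\langle a,z_N\rangle\ge c_0m(N)-\sqrt N\log^4N.\tag{8}
$$

### B.3 Bad samples hold back their task

**Lemma 3.** *Consider the prediction-gain scheduler on the event of Lemma 1. Let $N$ be large and $N\le i<i'\le2N$. Let $\|v\|=1$, $\|\theta\|\le D+1$ and $0\le\omega\le1$. Suppose that*
$$
\|z_j\|\ge N^{1/4}\quad\text{and}\quad\|v_j-v\|+\|\theta_j-\theta\|\le\omega\qquad\text{for }i\le j<i'.
$$
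*If task $t$ is used $k\ge N^{1/4}$ times in steps $i+1,\dots,i'$, then for every task $s$,*
$$
\lambda_t(v,\theta)\log k\le\lambda_s(v,\theta)\log\big(n_s(i')+B\big)+C(\epsilon+\omega)\log N.
$$

*Proof.* At step $j+1$, the scheduler chooses the candidate whose direction $g$ minimizes
$$
\langle v_j,g\rangle+\frac{\|g\|^2}{2(j+1)\|\theta_j\|}.
$$
By (R1), for a candidate $w$ of task $s$ this equals $Q_s(w)+O(\omega\log N+N^{-1/4}\log^2N)$, where
$$
Q_s(w)=\langle v,g_s(\theta,w)\rangle=\big\langle(v,0),w\big\rangle\,\big\langle(\theta_s^*-\theta,\sigma_s),w\big\rangle.
$$
The largest eigenvalue of a quadratic form $\langle b,w\rangle\langle b',w\rangle$ is $(\|b\|\|b'\|+\langle b,b'\rangle)/2$. For $Q_s$ this is $\lambda_s(v,\theta)/2$.

Apply (R3) to $J_t(i,i')$, with $q$ a top eigenvector of $Q_t$. More than $B$ of the samples entering the buffer satisfy
$$
Q_t(w)\ge\lambda_t(v,\theta)\log k-C\epsilon\log N.
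$$
At most $B$ of them remain at time $i'$, so one is chosen during these steps.

When it is chosen, the buffer of task $s$ contains a sample $w'$ with index at most $n_s(i')+B$. By (R1),
$$
Q_s(w')\le\lambda_s(v,\theta)\log\big(n_s(i')+B\big)+C\epsilon\log N.
$$
Comparing the two candidates proves the lemma. ∎

### B.4 Prescribing the first steps

Lemmas 2 and 3 are deterministic consequences of (R1)–(R3). Their proofs still work if the bound in (R2) is doubled. Lemma 3 uses (R3) only for stream $t$, and only with $B$ in place of $2B$.

Suppose these weaker conditions hold for all $N\ge N_0$, and $R_{N_0}\le R$. Then both conclusions hold for all $N\ge N_0$, provided $N_0$ exceeds a deterministic threshold depending on $R$ and $\epsilon$.

**Lemma 4.** *Fix a task $s$. For every sufficiently large deterministic $N_0$, the following event has positive probability. The first $N_0$ steps all use task $s$, and for all $N\ge N_0$ the conclusion of Lemma 2 holds, as does that of Lemma 3 for every task $t$ other than this one.*

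*Proof.* Choose a unit vector $v$ with $\theta_s^*=\Delta_sv$, and a unit vector $u$ whose span contains $\theta_0-\theta_s^*$. Prescribe finitely many samples as follows.

- The first $B$ samples of task $s$ equal $(u,0)$.
- Its next $N_0$ samples cycle through $(\sqrt d\,e_1,0),\dots,(\sqrt d\,e_d,0)$, where the $e_k$ are the coordinate vectors.
- The first $B$ samples of every other task equal $(v,A)$, where $A$ is a large constant independent of $N_0$.

At step 1, each candidate of task $s$ moves the iterate exactly to $\theta_s^*$. For large $A$, every other candidate gives a larger norm. At $\theta_s^*$, the prescribed samples of task $s$ have zero update. The other candidates move the iterate by a positive multiple of $v$, which increases its norm. So task $s$ is strictly preferred for $N_0$ steps, in whatever order its samples are used.

There are finitely many such orders. By continuity, the strict preference persists on an open neighborhood $\mathcal U$ of the prescribed values, with $R_{N_0}\le\|\theta_0\|+D+1$. The matrices $xx^\top-I_d$ sum to zero over each full cycle. After shrinking $\mathcal U$, the prescribed samples and their interval sums in (R2) are therefore bounded on $\mathcal U$ by a constant independent of $N_0$.

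For large $N_0$, the original streams satisfy (R1)–(R3) for all $N\ge N_0$ with probability at least $1/2$. Overwrite the prescribed positions by any point of $\mathcal U$. This preserves (R1) and at most doubles the bound in (R2). For streams other than $s$, it removes at most $B$ of the indices counted in (R3).

The remaining samples are independent of the prescribed positions. So the required event has probability at least $\mathbb P(\mathcal U)/2>0$. ∎

## C Proof of Theorem 2

Let $W_t(n)=\sum_{j\le n}x_{t,j}y_{t,j}$. For a source, the random walk $\langle a,W_t(n)\rangle$ has positive drift, so it is almost surely bounded below. For the target, the law of the iterated logarithm gives $\langle a,W_T(n)\rangle\ge\sqrt n$ infinitely often, almost surely. Fix streams with these properties and those of Lemma 1.

Suppose some sequence of choices has $\|\theta_i\|\le i^{-1/2-\gamma}$ for all large $i$, where $0<\gamma<1/2$. By (8), $m(N)=o(N)$, so $n_T(N)\sim N$.

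The right side of (7) equals $xy-(xx^\top-I_d)\theta_{i-1}$. Summing and using (R1), we obtain
$$
z_N=\sum_{t=1}^TW_t\big(n_t(N)+B\big)+O(N^{1/2-\gamma}\log N).
$$
The count $n_T(N)$ takes every nonnegative integer value. Hence $\langle a,z_N\rangle\ge\sqrt N/2$ infinitely often. This contradicts $\|z_N\|\le N^{1/2-\gamma}$. ∎

## D Proof of Theorem 3

For every unit vector $v$, we have $\lambda_t(v,0)=\ell_t+\langle v,\theta_t^*\rangle$. Averaging over the sources with a minimizer $p$ of (3) gives the second part of
$$
\lambda_T(v,0)=\sigma_T,\qquad\min_{t<T}\lambda_t(v,0)\le\Lambda.\tag{9}
$$

### D.1 Proof of parts (a) and (b)

Assume $\alpha>1/2$ and take $\epsilon$ small. Suppose a time interval inside $[N,2N]$ has two properties:

- it satisfies the hypothesis of Lemma 3 with $\theta=0$ and $\omega\le(D+1)\epsilon$;
- it contains at least $N^{1-13\epsilon}$ target steps.

Apply Lemma 3 with $t=T$ and with $s$ a source attaining the minimum in (9). This gives $\sigma_T\log N\le\Lambda\log(m(2N)+B)+C\epsilon\log N$, and hence
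$$
m(2N)\ge N^{\alpha-C\epsilon}.\tag{10}
$$
We find such an interval first when noise may determine the direction of the iterate, and then when the sources do.

**Step 1: the bias overtakes the noise.** We claim that $m(2N)>N^{1/2+3\epsilon}$ for all large $N$. Suppose this fails at a large $N$. Lemma 2 then gives $\|\theta_j\|\le CN^{-1/2+3\epsilon}$ on $[N,2N]$.

Let $h=\lfloor N^{1-10\epsilon}\rfloor$. By the pigeonhole principle, some interval $[i_0,i_0+2h]\subset[N,2N]$ contains at most $CN^{1/2-7\epsilon}$ source steps. For $i\le i'$ in this interval, (7) gives
$$
z_{i'}-z_i=\sigma_T\sum_{j\in J_T(i,i')}x_{T,j}\xi_{T,j}+O(N^{1/2-7\epsilon}\log N).\tag{11}
$$
Indeed, by (R1), each source step and each of the at most $2B$ boundary samples contributes $O(\log N)$. Over the target steps, the last term of (7) contributes $O(hN^{-1/2+3\epsilon}\log N)$ in total.

The interval $J_T(i_0,i_0+h)$ has length at least $h/2$. Each of its subintervals has the form $J_T(i,i')$ with $i,i'\in[i_0,i_0+h]$. By (R4), (11) and the triangle inequality, some $i_1\in[i_0,i_0+h]$ satisfies
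$$
\|z_{i_1}\|\ge cN^{1/2-5\epsilon}/\log N.
$$
During the next $\lfloor N^{1-12\epsilon}\rfloor$ steps, (R2) and (11) show that $z$ moves by
$$
O(N^{1/2-6\epsilon}\log^2N)=o(\|z_{i_1}\|).
$$
These steps form an interval with both required properties, with $v=v_{i_1}$ and $\omega=o(1)$. So (10) holds. For small $\epsilon$ it contradicts $m(2N)\le N^{1/2+3\epsilon}$, which proves the claim.

Since $m$ is nondecreasing, it follows that $m(N)\ge N^{1/2+2\epsilon}$ for all large $N$.

**Step 2: the bias reaches its full size.** Suppose $N$ is large and $m(2N)\le\epsilon N$. Split $[N,2N]$ into $H=\lceil N^\epsilon\rceil$ nearly equal intervals.

The total increase of $\log m$ is at most $\log N$. So fewer than $H/3$ intervals increase it by more than $3\log N/H$. Likewise, fewer than $H/3$ intervals contain more than $3\epsilon N/H$ source steps. Choose an interval $[i,i']$ of neither kind.

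This interval contains at least $N/(4H)$ target steps. By Lemma 2 and Step 1, every $j\in[i,i']$ satisfies
$$
\|z_j-\mu_i\|\le D\big(m(i')-m(i)\big)+C\sqrt N\log^4N=o(m(i)).
$$
By (8), $v_j=\mu_i/\|\mu_i\|+o(1)$ and $\|z_j\|\ge N^{1/4}$. Also $\|\theta_j\|\le D\epsilon+o(1)$. Thus (10) applies. We conclude that, for all large $N$,
$$
m(2N)\ge\min\{\epsilon N,\ N^{\alpha-C\epsilon}\}.
$$

**Conclusion.** By (8) and Step 1, for large $N$,
$$
\langle a,\theta_N\rangle\ge\frac{c_0m(N)}{2N}\ge c\min\{\epsilon,\ N^{\alpha-1-C\epsilon}\}.
$$
Averaging gives the same bound for $\langle a,\bar\theta_N\rangle$, with a smaller $c$. If $\alpha>1$, fix $\epsilon$ with $\alpha-C\epsilon>1$ to obtain (a). If $\alpha\le1$, let $\epsilon\downarrow0$ along a sequence to obtain (b). ∎

### D.2 Proof of part (c)

Fix $\beta$ with $\max\{\alpha,1/2\}<\beta<1$, and fix $\Lambda'$ with $\sigma_T/\beta<\Lambda'<\Lambda$. Constants may now depend on these choices. Define
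$$
\Psi(i)=\sum_{t<T}n_t(i)(\ell_t-\Lambda')+\|\mu_i\|.
$$
The definition of $\Lambda$ gives
$$
(\Lambda-\Lambda')\,m(i)\le\Psi(i)\le C\,m(i).\tag{12}
$$

**Claim.** *There is a constant $K\ge1$ with the following property for small $\epsilon$ and large $N_1$. If $i^\beta\le m(i)\le\epsilon i$ for all $i\in[N_1,N_2]$, then $m(N_2)\le Km(N_1)$.*

*Proof.* Cut $[N_1,N_2]$ into consecutive blocks. For a block starting at $i$, put $h=\lceil m(i)i^{-\epsilon}\rceil$. End the block at the first time $i'$ with $m(i')=m(i)+h$ or $i'=\min\{2i,N_2\}$. Call the block *full* if $m(i')=m(i)+h$.

Let $v=\mu_i/\|\mu_i\|$, and let $k_t$ be the number of uses of source $t$ in the block. Since $\beta>1/2$, Lemma 2 gives $\|z_j-\mu_i\|=o(m(i))$ throughout the block. So Lemma 3 applies with $N=i$, $\theta=0$ and $\omega=(D+1)\epsilon$.

Take $s=T$ in that lemma. Every source with $k_t\ge hi^{-\epsilon}$ has $k_t\ge i^{\beta-2\epsilon}$, and therefore
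$$
(\beta-2\epsilon)\,\lambda_t(v,0)\le\sigma_T+C\epsilon.
$$
For small $\epsilon$ this implies $\lambda_t(v,0)\le\Lambda'-c$. The other sources account for $o(h)$ steps. By (5) and (8),
$$
\Psi(i')-\Psi(i)\le\sum_{t<T}k_t\big(\lambda_t(v,0)-\Lambda'\big)+\frac{Ch^2}{m(i)}.
$$
For a full block, the right side is at most $-ch+o(h)\le0$. For any other block, it is at most $Ch\le Ci^{-\epsilon}\Psi(i)$.

The starting times of the blocks that are not full at least double from one to the next. Hence, for large $N_1$,
$$
\Psi(N_2)\le\Psi(N_1)\prod_{j\ge0}\big(1+C(2^jN_1)^{-\epsilon}\big)\le2\Psi(N_1).
$$
The claim follows from (12). ∎

**Bounding the number of source steps.** Suppose $m(N_0)\le\epsilon N_0/(2K)$ at a large time $N_0$. We show by induction that
$$
m(N)\le K\max\{m(N_0),\,N^\beta+1\}\qquad\text{for all }N\ge N_0.\tag{13}
$$
This is clear at $N_0$. Assume it holds up to $N-1$. Since $m$ increases by at most one per step and $N_0$ is large, $m(i)\le\epsilon i$ on $[N_0,N]$.

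If $m(N)<N^\beta$, there is nothing to prove. Otherwise, let $N_1\ge N_0$ be the smallest time such that $m(i)\ge i^\beta$ on $[N_1,N]$. Either $N_1=N_0$, or $m(N_1)\le N_1^\beta+1$. In both cases the claim gives (13).

**Conclusion.** On $\mathcal E$, (8) gives $m(N)/N\to0$, so a suitable $N_0$ exists. Then (13) and Lemma 2 give $\|\theta_N\|=O(N^{\beta-1})$, and averaging gives the same bound for $\bar\theta_N$. Letting $\beta\downarrow\max\{\alpha,1/2\}$ along a sequence proves the rate.

It remains to show that $\mathbb P(\mathcal E)>0$. The proof of (13) used only Lemma 2, Lemma 3 for sources $t$, and deterministic lower bounds on $N_0$. Apply Lemma 4 to the target task with $N_0$ large. On the resulting event, $m(N_0)=0$ and (13) holds. So $\theta_N\to0$ with positive probability. ∎

## E Proofs of Theorem 4 and Its Corollaries

In this appendix, a block starting at time $N$ consists of the next $h=\lceil N^{1-\epsilon}\rceil$ steps. Let $k_t$ count the uses of task $t$ in the block. By Lemma 2, the iterate moves by $O(N^{-\epsilon})$ within the block, and
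$$
\theta_{N+h}-\theta_N=\frac1{N+h}\Big(\sum_tk_t(\theta_t^*-\theta_N)+o(h)\Big).
$$

Fix $\rho_0,\gamma>0$, and suppose $\|\theta_N\|\ge\rho_0$. By (5),
$$
\|\theta_{N+h}\|-\|\theta_N\|\le\frac1{N+h}\Big(\sum_tk_t\langle v_N,\theta_t^*-\theta_N\rangle+o(h)\Big).\tag{14}
$$
Lemma 3 applies to the block with $(v,\theta)=(v_N,\theta_N)$ and $\omega=o(1)$. If $k_t\ge hN^{-\epsilon}$, it gives $\lambda_t(\theta_N)\le\min_s\lambda_s(\theta_N)+C\epsilon$. So, for $\epsilon$ small in terms of $\gamma$ and $N$ large,
$$
\lambda_t(\theta_N)\ge\min_s\lambda_s(\theta_N)+\gamma\quad\Longrightarrow\quad k_t<hN^{-\epsilon}.\tag{15}
$$

**Proof of Theorem 4(a).** At distance $r>0$ from the target, $\lambda_T=\sqrt{\sigma_T^2+r^2}-r$. This function of $r$ is strictly decreasing and equals $\sigma_{\min}$ at $r=\rho$. Fix $\rho_0>\rho$, and choose $\gamma>0$ such that $\lambda_T\le\sigma_{\min}-2\gamma$ for $r\ge\rho_0$.

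Consider a late block starting with $\|\theta_N\|\ge\rho_0$. By (15), all but $o(h)$ of its steps use tasks with $\lambda_t(\theta_N)\le\sigma_{\min}-\gamma$. For these tasks,
$$
\langle v_N,\theta_t^*-\theta_N\rangle=\lambda_t(\theta_N)-\sqrt{L_t(\theta_N)}\le-\gamma.
$$
By (14), the norm of the iterate decreases by at least $\gamma h/(3N)$.

Over consecutive blocks, the ratios $h/N$ have infinite sum, so the norm falls below $\rho_0$ at arbitrarily late block endpoints. A late block starting below $\rho_0$ moves the iterate by $o(1)$, and one starting at or above $\rho_0$ ends at a smaller norm. Hence $\limsup_N\|\theta_N\|\le\rho_0$. Let $\rho_0\downarrow\rho$ along a sequence. ∎

**Proof of Theorem 4(b).** We have $\lambda_s(\theta_s^*)=\sigma_s$. By continuity, there are $\gamma>0$ and a closed ball around $\theta_s^*$, not containing the origin, on which $\lambda_t\ge\lambda_s+\gamma$ for all $t\ne s$.

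Work on the event of Lemma 4 for task $s$, with $N_0$ large. On this event (15) is valid for all $t\ne s$ from time $N_0$ on. Form consecutive blocks starting at $N_0$. By Lemma 2, the first block starts in the ball.

Suppose all blocks so far have started in the ball. By (15), the fraction of all steps given to tasks other than $s$ is at most $TN_0^{-\epsilon}$. By Lemma 2, the next block also starts in the ball.

Hence every block starts there. By (15), the fraction of steps given to other tasks tends to zero, and Lemma 2 gives $\theta_N\to\theta_s^*$. ∎

**Proof of Corollary 1.** If $\sigma_T=\sigma_{\min}$, then $\rho=0$ and Theorem 4(a) gives convergence.

Otherwise, choose a source $s$ with $\sigma_s=\sigma_{\min}$, a unit vector $v$, and any $\Delta\in(0,\rho)$. Put $\theta_s^*=\Delta v$, and put every other source at $Av$ with $A$ large. Then
$$
\lambda_T(\theta_s^*)=\sqrt{\sigma_T^2+\Delta^2}-\Delta>\sigma_s,
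$$
and every other source has $\lambda_t(\theta_s^*)\ge2(A-\Delta)>\sigma_s$. By Theorem 4(b), $\|\theta_N\|\to\Delta$ with positive probability. ∎

**Proof of Corollary 2.** By Lemma 2, the distance from $\theta_N$ to the segment $[0,\theta_1^*]$ tends to zero. At the point of this segment with norm $r>0$,
$$
\lambda_2-\lambda_1=f(r):=\sqrt{\sigma_2^2+r^2}-\sqrt{\sigma_1^2+(\Delta-r)^2}-\Delta.
$$
The function $f$ is increasing on $[0,\Delta]$. Direct calculation shows that $f(0)=\sigma_2-\Lambda$ has the sign of $\Delta_--\Delta$, and that $f(\Delta)$ has the sign of $\Delta_+-\Delta$.

If $\Delta<\Delta_-$, then $\alpha>1$, and Theorem 3(a) keeps the iterates away from the origin. Since $f\ge f(0)>0$, (15) shows that the target receives $o(h)$ steps in every late block. Lemma 2 gives $\theta_N\to\theta_1^*$.

If $\Delta>\Delta_+$, then $f\le f(\Delta)<0$. Fix $\rho_0>0$. By (15), the source receives $o(h)$ steps in every late block starting at norm at least $\rho_0$. By (14), such a block decreases the norm by at least $\rho_0h/(3N)$. As in the proof of Theorem 4(a), $\limsup_N\|\theta_N\|\le\rho_0$. Since $\rho_0$ is arbitrary, $\theta_N\to0$.

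If $\Delta_-<\Delta<\Delta_+$, then $\alpha<1$ and $\lambda_2(\theta_1^*)>\sigma_1$. Theorems 3(c) and 4(b) give positive probability to both limits. ∎
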